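\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE A direct proof of a dissipativity test for noisy input-state data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dissipativity of an unknown linear time-invariant system can be certified from one input-state trajectory, even under process noise. For data of full row rank, known output matrices and a quadratic noise bound, Koch, Berberich and Allg\"ower gave a matrix inequality which guarantees that every system consistent with the data is dissipative. Their proof parametrizes these systems and then invokes a robust performance theorem. In this note, we obtain the result from the definition of dissipativity by evaluating the matrix inequality at one vector. The proof takes a few lines and uses no auxiliary result. It also shows that the inequality need not be strict, and that the sign conditions on the supply rate and on the storage function can be dropped.
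\end{abstract}

\section{Introduction}
A sufficiently rich trajectory of a linear time-invariant (LTI) system can take the place of a model. Following \cite{Willems05}, this principle has led to methods for state-feedback design \cite{DePersis20}, for robust design from noisy measurements \cite{Berberich20}, and for checking dissipativity over a finite horizon \cite{Maupong17,Romer19}. Dissipativity \cite{Willems72} is a natural target for such methods, since a gain bound or a passivity index is often all that a feedback theorem requires. Koch, Berberich and Allg\"ower \cite[Theorem~9]{Koch20} gave a test for it which is valid over the infinite horizon and tolerates process noise.

The existing proofs of this test and of its successors first describe the set of systems which explain the data, and then solve a robust analysis problem for that set. In \cite{Koch20}, the set is parametrized using the Fredholm alternative, enlarged, and written as a linear fractional transformation (LFT). The conclusion is then quoted from results based on the full block S-procedure \cite{SchererWeiland,Scherer00}, at the price of a sign condition on the supply rate. The later tests in \cite{Koch20b,Waarde21} describe the set exactly by a quadratic matrix inequality, and the one in \cite{Waarde21} is also necessary for a common storage function. Even their sufficiency proofs, however, need the dualization lemma and an invertible supply rate matrix. An exact description without dualization is derived in \cite{Braendle24} under a Slater condition, and is again combined with robust control theorems. The closest argument to ours is that of Martin and Allg\"ower \cite[Theorem~15]{Martin20} for polynomial systems. They evaluate a different matrix inequality along the dynamics, with no sign condition on the supply rate, after describing the set of systems and dualizing this description.

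In this note, we prove \cite[Theorem~9]{Koch20} under weaker assumptions and without deriving any description of that set. We multiply the data equation by one vector and insert the result into the matrix inequality. Neither step is a new technique. The first is the vector form of the right-inverse representation in \cite{DePersis20,Berberich20,Koch20}. The second is the elementary direction of the S-procedure, as used in \cite{Martin20,Waarde21} and in dissipation arguments for robust stability \cite{Seiler15}. Our contribution is the observation that these two steps are already a complete proof.

\section{Problem setup}
We study the discrete-time system
\begin{align}
\begin{split}
x_{k+1}&=Ax_k+Bu_k,\\
y_k&=Cx_k+Du_k,
\end{split}
\label{eq:sys}
\end{align}
where $x_k\in\mathbb{R}^n$, $u_k\in\mathbb{R}^m$, $y_k\in\mathbb{R}^p$. The matrices $C$ and $D$ are given, while $A$ and $B$ are accessible only through the measurements
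\begin{align*}
X&:=\begin{pmatrix}x_0&\cdots&x_{N-1}\end{pmatrix},\\
X_+&:=\begin{pmatrix}x_1&\cdots&x_{N}\end{pmatrix},\\
U&:=\begin{pmatrix}u_0&\cdots&u_{N-1}\end{pmatrix}.
\end{align*}
We write $\col(\cdot)$ for vertical stacking. The tests below involve a matrix $\mathcal{G}\in\mathbb{R}^{N\times(n+m)}$ with
\begin{align}
\begin{pmatrix}X\\U\end{pmatrix}\mathcal{G}=I,
\label{eq:G}
\end{align}
which exists exactly when $\col(X,U)$ has full row rank. The property to be verified is specified by the supply rate
\begin{align*}
s(u,y)=\begin{pmatrix}u\\y\end{pmatrix}^{\!\top}\Pi\begin{pmatrix}u\\y\end{pmatrix},
\qquad
\Pi=\begin{pmatrix}R&S^\top\\S&Q\end{pmatrix},
\end{align*}
where $R\in\mathbb{R}^{m\times m}$ and $Q\in\mathbb{R}^{p\times p}$ are symmetric and $S\in\mathbb{R}^{p\times m}$. We use the same notion of dissipativity as \cite{Koch20}.

\begin{definition}
\label{def:diss}
We call \eqref{eq:sys} $(Q,S,R)$-dissipative with storage function $V:\mathbb{R}^n\to\mathbb{R}$ if each of its trajectories satisfies
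\begin{align*}
V(x_{k_1})-V(x_{k_2})\le\sum_{k=k_2}^{k_1-1}s(u_k,y_k)
\end{align*}
whenever $0\le k_2<k_1$.
\end{definition}

Throughout, $V(x):=x^\top Px$ for the symmetric matrix $P$ appearing in the respective test. If a nonnegative storage function is required, it therefore suffices to add the constraint $P\succeq0$.

\section{Dissipativity from noise-free trajectories}
The idea is easiest to see without noise. Every linear combination of measured transitions is then again a transition of \eqref{eq:sys}, and \eqref{eq:G} provides a combination for each state and input. The following statement is the sufficiency part of \cite[Theorem~4]{Koch20}, with the argument given there read on vectors. The proof of the main result will not depend on it.

\begin{proposition}
Let $X_+=AX+BU$, and suppose that \eqref{eq:G} has a solution. If some $P=P^\top$ renders
\begin{align}
\begin{split}
M:={}&X_+^\top PX_+-X^\top PX\\
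&-\begin{pmatrix}U\\CX+DU\end{pmatrix}^{\!\top}\Pi\begin{pmatrix}U\\CX+DU\end{pmatrix}
\end{split}
\label{eq:M}
\end{align}
negative semidefinite, then \eqref{eq:sys} is $(Q,S,R)$-dissipative.
\end{proposition}
\begin{proof}
For any $x$ and $u$, the vector $g=\mathcal{G}\col(x,u)$ satisfies $Xg=x$, $Ug=u$ and thus $X_+g=Ax+Bu$. Hence, $g^\top Mg\le0$ reads $V(Ax+Bu)-V(x)\le s(u,Cx+Du)$. Summing along a trajectory gives the claim.
\end{proof}

With noise, the same combination of the data also combines the noise samples. We show next that the test in \cite{Koch20} contains exactly the term needed to absorb this error.

\section{Dissipativity from noisy trajectories}
Suppose now that the data were generated by
\begin{align*}
x_{k+1}=Ax_k+Bu_k+B_ww_k,
\end{align*}
where $B_w\in\mathbb{R}^{n\times m_w}$ is known. Of the noise matrix $\begin{pmatrix}w_0&\cdots&w_{N-1}\end{pmatrix}$ we only know that it lies in the set $\mathcal{W}$ of all $W\in\mathbb{R}^{m_w\times N}$ with
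\begin{align}
\begin{pmatrix}W\\I\end{pmatrix}^{\!\top}\Phi\begin{pmatrix}W\\I\end{pmatrix}\succeq0,
\qquad
\Phi=\begin{pmatrix}Q_w&S_w\\S_w^\top&R_w\end{pmatrix},
\label{eq:noise}
\end{align}
for a given symmetric matrix $\Phi$. A pair $(A_d,B_d)$ is consistent with the data if
\begin{align}
X_+=A_dX+B_dU+B_wW
\label{eq:data}
\end{align}
for some $W\in\mathcal{W}$. The set of these pairs, which contains $(A,B)$, is denoted by $\Sigma_{X,U}$. The test in \cite[Eq.~(18)]{Koch20} concerns the matrix
\begin{align}
\Lambda:=T^\top\diag(-P,\,P,\,-\Pi,\,\tau\Phi)\,T,
\label{eq:Lambda}
\end{align}
where
\begin{align*}
T:=\left(\begin{array}{ccc}
I&0&0\\
\multicolumn{2}{c}{X_+\mathcal{G}}&-B_w\\ \hline
0&I&0\\
C&D&0\\ \hline
0&0&I\\
\multicolumn{2}{c}{\mathcal{G}}&0
\end{array}\right)
\end{align*}
has block columns of widths $n$, $m$ and $m_w$. We can now state and prove the main result.

\begin{theorem}
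\label{thm:main}
Let $\mathcal{G}$ satisfy \eqref{eq:G}, and suppose that $\Lambda\preceq0$ for some $P=P^\top$ and $\tau\ge0$. Then, for every $(A_d,B_d)\in\Sigma_{X,U}$, the system $(A_d,B_d,C,D)$ is $(Q,S,R)$-dissipative with storage function $V(x)=x^\top Px$.
\end{theorem}
\begin{proof}
Choose $W\in\mathcal{W}$ satisfying \eqref{eq:data}. For any $x$ and $u$, let $x^+=A_dx+B_du$, $y=Cx+Du$ and $g=\mathcal{G}\col(x,u)$. Since $Xg=x$ and $Ug=u$, multiplying \eqref{eq:data} by $g$ gives
\begin{align}
X_+g-B_wWg=x^+.
\label{eq:step}
\end{align}
Thus $T$ maps $v=\col(x,u,Wg)$ to $\col(x,x^+,u,y,Wg,g)$, and
\begin{align}
\begin{split}
0\ge v^\top\Lambda v={}&V(x^+)-V(x)-s(u,y)\\
&+\tau\,g^\top\begin{pmatrix}W\\I\end{pmatrix}^{\!\top}\Phi\begin{pmatrix}W\\I\end{pmatrix}g.
\end{split}
\label{eq:identity}
\end{align}
The last term is nonnegative by \eqref{eq:noise}, so $V(x^+)-V(x)\le s(u,y)$. Summing along a trajectory gives the claim.
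\end{proof}

\begin{remark}
The statement of \cite[Theorem~9]{Koch20} is the special case of Theorem~\ref{thm:main} in which $Q\preceq0$, $R_w\succ0$, $P\succ0$, $\tau>0$ and $\Lambda\prec0$. In particular, the condition $Q\preceq0$, which \cite[Remark~10]{Koch20} attributes to the full block S-procedure, is not needed for dissipativity.
\end{remark}

\begin{remark}
The parametrization in \cite[Lemma~8]{Koch20} determines which $W\in\mathcal{W}$ belong to a consistent system. This question does not arise above, because we start from a consistent system, and such a system comes with its $W$. No theorem on LFTs is needed either: $g$ depends only on $x$ and $u$, so $Wg$ is given explicitly and there is no feedback loop to resolve. Finally, we verify Definition~\ref{def:diss} itself, so neither controllability nor a matrix characterization of dissipativity enters.
\end{remark}

\begin{remark}
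The additional conclusions of a robust performance analysis can also be read off from \eqref{eq:identity}. If $\Lambda\prec0$, then $\Lambda\preceq-\varepsilon I$ for some $\varepsilon>0$, and hence
\begin{align*}
V(x^+)-V(x)\le s(u,y)-\varepsilon\left(\|x\|_2^2+\|u\|_2^2\right)
\end{align*}
for all consistent systems. If moreover $Q\preceq0$ and $P\succ0$, then setting $u=0$ yields $A_d^\top PA_d-P\preceq-\varepsilon I$, so every $A_d$ is Schur stable. Furthermore, consistency was used only to obtain \eqref{eq:step}. All conclusions therefore extend to the superset considered in \cite{Koch20}, which consists of the systems $\begin{pmatrix}A_d&B_d\end{pmatrix}=(X_+-B_wW)\mathcal{G}$ with $W\in\mathcal{W}$.
\end{remark}

In \cite[Proposition~13]{Koch20}, an arbitrary $Q$ is admitted for data of length $N=n+m$, with a separate proof. That result is now a special case as well.

\begin{proposition}
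\label{prop:square}
Let $\col(X,U)$ be square and invertible, and let $M$ be given by \eqref{eq:M}. If
\begin{align}
\begin{pmatrix}
B_w^\top PB_w+\tau Q_w&\tau S_w-B_w^\top PX_+\\
\tau S_w^\top-X_+^\top PB_w&M+\tau R_w
\end{pmatrix}\preceq0
\label{eq:square}
\end{align}
for some $P=P^\top$ and $\tau\ge0$, then every system in $\Sigma_{X,U}$ is $(Q,S,R)$-dissipative.
\end{proposition}
\begin{proof}
At $\col(w,g)$, the quadratic form of the matrix in \eqref{eq:square} equals
\begin{align*}
&V(X_+g-B_ww)-V(Xg)\\
&\quad-s(Ug,CXg+DUg)+\tau\begin{pmatrix}w\\g\end{pmatrix}^{\!\top}\Phi\begin{pmatrix}w\\g\end{pmatrix}.
\end{align*}
For $\mathcal{G}=\col(X,U)^{-1}$ and $g=\mathcal{G}\col(x,u)$, this is the quadratic form of $\Lambda$ at $\col(x,u,w)$. Hence $\Lambda\preceq0$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Numerical Example}
We illustrate the weaker assumptions with an example that can be checked by hand. It has $Q\succ0$ and $N>n+m$, so neither of the two results for noisy data in \cite{Koch20} covers it. Let $n=m=p=m_w=1$, $B_w=C=D=1$ and
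\begin{align*}
X&=\begin{pmatrix}0&1&0&-1\end{pmatrix},\\
X_+&=\begin{pmatrix}1&0&-1&0\end{pmatrix},\\
U&=\begin{pmatrix}1&-1&-1&1\end{pmatrix}.
\end{align*}
The noise energy is at most $\tfrac25$, i.e., $\Phi=\diag(-1,\tfrac25I)$. We look for the worst-case shortage of passivity, that is, the least $\sigma$ such that all consistent systems are dissipative for $s(u,y)=uy+\sigma y^2$.

With $y=x+u$, define $\mathcal{G}$ by
\begin{align*}
g=\mathcal{G}\col(x,u)=\tfrac12\col(y,x,-y,-x).
\end{align*}
Then \eqref{eq:G} holds, $X_+g=y$ and $\|g\|_2^2=\tfrac12(x^2+y^2)$. For $P=\tfrac5{12}$ and $\tau=\tfrac56$, the quadratic form of $\Lambda$ at $\col(x,u,w)$ is
\begin{align*}
&\tfrac5{12}(y-w)^2-\tfrac5{12}x^2-(y-x)y-\sigma y^2\\
&\qquad+\tfrac16(x^2+y^2)-\tfrac56w^2\\
&=-\tfrac5{12}(w+y)^2-\left(\tfrac12x-y\right)^2-(\sigma-1)y^2.
\end{align*}
Theorem~\ref{thm:main} thus certifies $\sigma=1$, and $\Lambda$ is singular for this value.

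The bound is exact. The pair $(A_d,B_d)=(\tfrac85,\tfrac65)$ satisfies \eqref{eq:data} with $W=\tfrac15\begin{pmatrix}-1&-2&1&2\end{pmatrix}\in\mathcal{W}$. This system has the constant trajectory $x_k=2$, $u_k=-1$, $y_k=1$, along which Definition~\ref{def:diss} requires $0\le\sigma-1$ for any storage function.

\section{Conclusion and Outlook}
We have derived the dissipativity test of Koch, Berberich and Allg\"ower from the single identity in \eqref{eq:identity}. Given a right inverse of the data matrix and a quadratic noise bound, the test remains valid for every quadratic supply rate and with a non-strict inequality. In this form it also contains their separate test for data of minimal length.

Like the original result, Theorem~\ref{thm:main} is only a sufficient condition. For necessary conditions and for exact descriptions of the consistent systems, we refer to \cite{Waarde21,Koch20b,Braendle24}. It would be interesting to see whether tests for noisy input-output data admit equally direct proofs.

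\end{document}
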